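# Centered principal axes are sparse in the non-centered ones: a gap-free eigenanalysis of low-rank updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) and its kernel version are applied both to centered and to non-centered data. The two spectra interlace, whatever the data. Comparisons of the eigenvectors, in contrast, have treated the leading axis only, or have assumed an eigengap or a favorable position of the mean. We prove a counterpart of interlacing for eigenvectors. Cut the spectrum of a symmetric matrix into $q$ bands, and add a symmetric perturbation of rank $r$ and arbitrary size. Then each new eigenvector lies in two bands, up to a squared error of at most $2r(q-2)$, summed over all the eigenvectors.

For every dataset, dimension and kernel, a centered axis is therefore a combination of $2m$ non-centered axes, with mean squared error at most $2/m$. This rate is optimal. We also find the optimal rate at which centering is approximated by transformations within small groups of axes, and the exact factor by which it can change the root mean square of a seminorm of the axes. Finally, the mean entropy of a centered axis in the non-centered basis is less than $2$. The results extend to weighted means, class-wise centering, repeated rank-one updates and multidimensional scaling.

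## 1 Introduction

PCA diagonalizes a matrix built from centered data. The singular value decomposition of raw data and kernel entropy component analysis [1] omit the centering. Cadima and Jolliffe [2] observed that the two sets of axes often have much in common. Honeine [3] compared them for both Gram and covariance matrices. He showed that the eigenvalues interlace and bounded the angle between the two leading axes. His experiments also show a resemblance between the subsequent axes.

How much of this resemblance holds for all data? A comparison index by index must fail, because centering can reverse the order of all the axes (Section 5.1). We show that centering cannot mix many axes together, except for a small proportion of them.

We prove this for any two symmetric $p$-by-$p$ matrices whose difference has rank at most $r$. Centering is the case $r=1$. No eigengap is assumed, and the difference may have any size.

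- **Two bands.** For any partition of the old spectrum into $q$ intervals, each new eigenvector lies in its own interval and one other, up to a total squared error $2r(q-2)$ (Theorem 4).
- **Sparsity.** Using $2m$ old eigenvectors for each new one gives mean squared error at most $2r/m$ (Corollary 5).
- **Groups.** After reordering, the change of basis is block diagonal with at most $m$ rows per block, up to a mean squared error $O\big(\frac rm(1+\log\frac mr)\big)$ (Theorem 8).
- **Seminorms.** The root mean square of any seminorm of the eigenvectors changes by a factor of at most $3\sqrt r\,(1+\log\frac pr)$. For $r=1$ we find the best factor for every $p$ (Theorems 9 and 10).
- **Entropy.** The mean entropy of a new eigenvector in the old basis is less than $2$ when $r=1$, and at most $\log r+O(1)$ in general (Theorems 11 and 12).

Section 5 shows that all these orders are attained, and that one band does not suffice.

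### Related work

Kim and You [4] compare centered and non-centered PCA when the mean is large or is aligned with a leading axis. General perturbation bounds, such as those of Davis and Kahan [5], require a perturbation that is small relative to a spectral separation. Overlaps between entire eigenbases have been described for random matrices [6], [7]. For a particular rank-one perturbation, a point scatterer on a Diophantine torus, Kurlberg and Ueberschär [8] show that most new eigenfunctions put positive mass on boundedly many old eigenspaces. Their proof uses the pair correlation of that spectrum.

The change of basis in a rank-one update is an orthogonal Cauchy-like matrix [9], [10], [11]. Blocks of Cauchy-like matrices with well-separated nodes have low numerical rank; see Beckermann and Townsend [12]. Here the nodes are arbitrary, and we bound the number of significant entries.

Three ingredients come from earlier work. The rank argument in Lemma 2 is an instance of one in [12]. The random cut after a conformal recentering in Lemma 7 follows the idea of geometric separators [13]. The norm of entrywise multiplication by a triangular sign matrix, used in Theorem 10, was found by Mathias [14]. We prove what we need in each case.

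### Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|M|$ is the matrix with entries $|M_{ij}|$. The *energy* of a set of entries is the sum of their squares. The all-ones vector is $\mathbf 1$, the imaginary unit is $\mathrm i$, and logarithms are natural. The parameters $r$ and $m$ are positive integers.

## 2 Centered and non-centered data

### 2.1 The overlap matrix

Let $A$ and $B$ be real symmetric $p$-by-$p$ matrices with orthonormal eigenbases, $Aa_i=\lambda_ia_i$ and $Bb_j=\nu_jb_j$. Their *overlap matrix* is the orthogonal matrix $U$ with entries $U_{ij}=a_i^\top b_j$. It satisfies

$$(\lambda_i-\nu_j)\,U_{ij}=a_i^\top(A-B)\,b_j. \tag{1}$$

We say that a real matrix $U$, possibly rectangular, is *of type $r$*, with real row nodes $\lambda_i$ and real column nodes $\nu_j$, if

$$\|U\|\le1\qquad\text{and}\qquad \operatorname{rank}\big[(\lambda_i-\nu_j)U_{ij}\big]\le r .$$

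This property passes to submatrices. By (1), the overlap matrix is of type $r$ whenever $\operatorname{rank}(A-B)\le r$.

### 2.2 Outer and inner products

Let $X=[x_1\ \cdots\ x_n]$ contain $n$ samples in $\mathbb R^d$, with mean $\mu$. The non-centered and centered outer product matrices are

$$C=\tfrac1nXX^\top,\qquad C_c=C-\mu\mu^\top .$$

Their overlap matrix is of type $1$. Put $\mathbf e=\mathbf 1/\sqrt n$. The inner product matrices are

$$K=X^\top X,\qquad K_c=(I-\mathbf e\mathbf e^\top)K(I-\mathbf e\mathbf e^\top).$$

In a kernel method, $K$ has entries $\kappa(x_i,x_j)$. Although $K-K_c$ usually has rank two, this pair also reduces to rank one.

**Lemma 1.** *Let $K$ be any symmetric matrix, choose $c$ with $K+cI$ positive definite, and set*

$$A=(K+cI)^{-1},\qquad B=A-\frac{A\mathbf e\mathbf e^\top A}{\mathbf e^\top A\mathbf e}.$$

*The orthonormal eigenbases of $A$ are those of $K$. The orthonormal eigenbases of $B$ are those of $K_c$ that contain $\pm\mathbf e$. After the column of $\pm\mathbf e$ is deleted, the overlap matrix is also of type $1$ with the eigenvalues of $K$ and $K_c$ as nodes.*

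*Proof.* The claim about $A$ is clear, and $B\mathbf e=0$. Let $b\perp\mathbf e$ satisfy $K_cb=\nu b$. Then

$$Kb=\nu b+(\mathbf e^\top Kb)\,\mathbf e .$$

Since $B(K+cI)b=b$, it follows that $Bb=b/(\nu+c)$. This gives the claim about $B$. If $Ka=\lambda a$, the displayed relation gives $(\lambda-\nu)\,a^\top b=(a^\top\mathbf e)(\mathbf e^\top Kb)$, which proves the last claim. ∎

### 2.3 Repeated eigenvalues

When eigenvalues repeat, a statement about individual eigenvectors requires a choice of bases, as the example $A=B=I$ shows. Call a pair $(A,B)$ *generic* if its $2p$ eigenvalues are distinct.

Generic pairs are dense among the pairs $(A,\,A-\sum_{k\le r}t_ku_ku_k^\top)$. Indeed, the discriminant of the product of the two characteristic polynomials is a polynomial in $A$, $t_k$ and $u_k$, and it is nonzero for the example in Section 5.1. By compactness, every pair of this form has eigenbases that are limits of eigenbases of generic pairs of this form.

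**We always use such bases.** This is no restriction when $A$ and $B$ each have simple spectrum. Theorem 4 does not need the convention.

Let $\mathcal T_r$ be the set of limits of type-$r$ matrices with distinct row nodes. It contains our overlap matrices when $\operatorname{rank}(A-B)\le r$, together with their submatrices. The conclusions stated below for $\mathcal T_r$ pass to limits, since there are only finitely many supports and partitions. We therefore prove them for distinct row nodes.

## 3 Main results

### Background on the Cayley transform

For nonreal $z$, the map $\xi_z(t)=(t-\bar z)/(t-z)$ is a homeomorphism from $\mathbb R\cup\{\infty\}$ onto the unit circle. Define

$$\delta_z(s,t)=\tfrac12|\xi_z(s)-\xi_z(t)|=\frac{|\operatorname{Im}z|\,|s-t|}{|s-z|\,|t-z|}.$$

If the two images are at circular distance $\phi\in[0,\pi]$, then $\delta_z(s,t)=\sin(\phi/2)$.

**Lemma 2.** *Let $U$ be of type $r$, let $z$ be nonreal, and let $\phi_{ij}$ be the circular distance between $\xi_z(\lambda_i)$ and $\xi_z(\nu_j)$. Then $\sum_{i,j}U_{ij}^2\sin^2(k\phi_{ij}/2)\le kr$ for every integer $k\ge1$. In particular,*

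$$\sum_{i,j}U_{ij}^2\,\delta_z(\lambda_i,\nu_j)^2\le r. \tag{2}$$

*Proof.* Let $\Xi$ and $\Theta$ be the diagonal unitary matrices with entries $\xi_z(\lambda_i)$ and $\xi_z(\nu_j)$. The sum to be bounded is $\|M_k\|_F^2$, where $M_k=\frac12(\Xi^kU-U\Theta^k)$. Clearly $\|M_k\|\le1$. Since

$$\xi_z(s)-\xi_z(t)=\frac{(\bar z-z)(s-t)}{(s-z)(t-z)},$$

the matrix $M_1$ is obtained from $[(\lambda_i-\nu_j)U_{ij}]$ by scaling rows and columns. Its rank is therefore at most $r$. Hence $M_k=\sum_{l=0}^{k-1}\Xi^lM_1\Theta^{k-1-l}$ has at most $kr$ nonzero singular values, each at most $1$. ∎

The *apex* of an interval with endpoints $a<b$ is

$$z=\tfrac12(a+b)+\mathrm i\tfrac{\sqrt3}{2}(b-a).$$

For this $z$, the images of $a$, $b$ and $\infty$ are the three cube roots of unity. The three *pieces* $(-\infty,a]$, $[a,b]$ and $[b,\infty)$ thus become arcs of length $2\pi/3$.

**Lemma 3.** *Let $z$ be an apex, and take $s$, $s'$ and $t$ one from each of its three pieces, in any order. Then $\delta_z(s,t)^2+\delta_z(s',t)^2\ge\frac12$.*

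*Proof.* The point $\xi_z(t)$ divides its arc into parts of lengths $\phi$ and $2\pi/3-\phi$. These are its circular distances to the other two arcs. The sum is therefore at least

$$\sin^2\tfrac\phi2+\sin^2\big(\tfrac\pi3-\tfrac\phi2\big)=1-\tfrac12\cos\big(\phi-\tfrac\pi3\big)\ge\tfrac12 .\qquad∎$$

### 3.1 The two-band theorem

Let $q\ge2$. Cut points $t_1<\dots<t_{q-1}$ divide the line into the *bands*

$$I_1=(-\infty,t_1],\quad I_2=(t_1,t_2],\quad\dots,\quad I_q=(t_{q-1},\infty).$$

The energy of column $j$ in band $\ell$ is $E_j(\ell)=\sum_{i:\lambda_i\in I_\ell}U_{ij}^2$. For an overlap matrix, it is the squared length of the projection of $b_j$ onto the eigenvectors of $A$ with eigenvalues in $I_\ell$.

**Theorem 4.** *Let $U$ be of type $r$. For each column $j$, let $h(j)$ index the band containing $\nu_j$, and let $h'(j)$ maximize $E_j(\ell)$ over $\ell\ne h(j)$. Then*

$$\sum_j\ \sum_{\ell\notin\{h(j),\,h'(j)\}}E_j(\ell)\ \le\ 2r\,(q-2).$$

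*Proof.* Let $z_2,\dots,z_{q-1}$ be the apexes of the bounded bands. Fix $j$, write $h=h(j)$ and $h'=h'(j)$, and define

$$g_k(\ell)=\inf_{s\in I_\ell}\delta_{z_k}(s,\nu_j)^2,\qquad G(\ell)=\sum_{k=2}^{q-1}g_k(\ell).$$

We claim that every nonempty set $L$ of band indices with $h\notin L$ satisfies

$$\sum_{\ell\in L}G(\ell)\ge\frac{|L|-1}{2}. \tag{3}$$

The set $L\cup\{h\}$ has $|L|-1$ elements that are neither its smallest nor its largest. Let $k$ be one of them. Then $I_k$ is bounded, and $L\cup\{h\}$ meets each of the three sets $\{\ell<k\}$, $\{k\}$ and $\{\ell>k\}$. One of these sets contains $h$, so the other two contain elements $\ell,\ell'$ of $L$. Lemma 3 gives $g_k(\ell)+g_k(\ell')\ge\frac12$. Summing over the $|L|-1$ values of $k$ proves (3).

Apply (3) to $L_t=\{\ell\ne h:E_j(\ell)>t\}$, and integrate over $0\le t<E_j(h')$. This gives

$$\sum_{\ell\ne h}E_j(\ell)\,G(\ell)\ \ge\ \frac12\Big(\sum_{\ell\ne h}E_j(\ell)-E_j(h')\Big)=\frac12\sum_{\ell\notin\{h,h'\}}E_j(\ell).$$

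The left side is at most $\sum_{k=2}^{q-1}\sum_iU_{ij}^2\,\delta_{z_k}(\lambda_i,\nu_j)^2$. Sum over $j$ and apply (2) at each of the $q-2$ apexes. ∎

The bound does not depend on the number of eigenvalues in a band, or on how closely they approach a cut. For instance, divide a non-centered spectrum of any size into ten bands. Then at most $160$ centered axes have more than a tenth of their energy outside their two bands.

Let $\varepsilon_j(m)$ be the energy of column $j$ outside its $m$ entries of largest modulus. For an overlap matrix, this is the least squared distance from $b_j$ to a span of $m$ of the vectors $a_i$.

**Corollary 5.** *If $U\in\mathcal T_r$ has $p$ rows, then*

$$\frac1p\sum_j\varepsilon_j(2m)\le\frac{2r}{m}.$$

*Proof.* We may assume $p>2m$. Choose $q=\lceil p/m\rceil$ bands with at most $m$ row nodes in each, and apply Theorem 4. ∎

By Markov's inequality, all but a fraction $\eta$ of the new axes are each within squared distance $\epsilon$ of a span of $2\lceil 2r/(\epsilon\eta)\rceil$ old axes.

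In practice one keeps only the leading axes. The next bound concerns these alone and involves neither $n$ nor $d$.

**Corollary 6.** *Consider $(C,C_c)$, or $(K,K_c)$ with $K$ positive semidefinite. Let $\tau>0$, and let $k$ be the number of non-centered eigenvalues above $\tau/2$. Summing over the centered eigenvalues $\nu_j\ge\tau$, we have*

$$\sum_{j:\nu_j\ge\tau}\varepsilon_j(2m)\le\frac{2k}{m}+2 .$$

*Proof.* Corollary 5 bounds the error in the $k$ rows with $\lambda_i>\tau/2$ by $2k/m$. For $z=(1+\mathrm i)\tau/2$, the images of $[0,\tau/2]$ and $[\tau,\infty]$ are opposite quarter circles, so $\delta_z^2\ge\frac12$ between them. By (2), the remaining rows have total energy at most $2$ in the columns considered. For Gram matrices, this step uses the last claim of Lemma 1. ∎

### 3.2 Groups of axes and seminorms

In Corollary 5, each new axis selects its own old axes. We next ask for disjoint groups that span nearly the same subspaces before and after the update.

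**Lemma 7.** *Let $U$ be of type $r$, with $p\ge3$ rows and distinct row nodes. There exist a nonreal $z$ and a random assignment of the rows and columns to three groups such that:*

- *each group has at most $\lceil2p/3\rceil$ rows;*
- *row $i$ and column $j$ are separated with probability at most $\frac2{\sqrt3}\delta_z(\lambda_i,\nu_j)$.*

*Proof.* Choose an interval whose endpoints are not nodes and whose three pieces each contain at least $\lfloor p/3\rfloor$ row nodes. Let $z$ be its apex. Divide the circle into three half-open arcs of length $2\pi/3$, at a uniformly random rotation. Assign each row and column to the arc containing the image of its node.

Each random arc misses the interior of one of the three fixed arcs. It therefore receives at most $p-\lfloor p/3\rfloor=\lceil 2p/3\rceil$ rows. Points at circular distance $\phi$ are separated with probability $\min\{1,3\phi/(2\pi)\}$. This is at most $\frac2{\sqrt3}\sin(\phi/2)$, since the latter function is concave and increasing on $[0,\pi]$, vanishes at $0$ and equals $1$ at $2\pi/3$. ∎

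**Theorem 8.** *Let $U\in\mathcal T_r$ have $p$ rows, and let $m\ge\max\{r,2\}$. The rows and columns can be divided into groups, each with at most $m$ rows, so that the entries whose row and column are in different groups have total energy at most*

$$p\,\frac rm\Big(16+5\log\frac mr\Big).$$

For an overlap matrix, let $P_g$ and $Q_g$ project onto the old and the new axes of group $g$. The energy in the theorem then equals $\frac12\sum_g\|P_g-Q_g\|_F^2$.

*Proof.* Apply Lemma 7 to a submatrix with $s>m$ rows, whose total energy is at most $s$. We use the Fourier series

$$|\sin t|=\frac8\pi\sum_{k\ge1}\frac{\sin^2kt}{4k^2-1}.$$

By Lemma 2, the expected energy of the separated entries is at most

$$\frac{2}{\sqrt3}\cdot\frac8\pi\sum_{k\ge1}\frac{\min\{kr,s\}}{4k^2-1}
\le\frac{16}{3\sqrt3\,\pi}\Big(r+\int_1^\infty\frac{\min\{tr,s\}}{t^2}\,dt\Big)
\le r\Big(2+\log\frac sr\Big).$$

Choose an outcome that meets this bound. Starting from $U$, repeat the operation within every group that still has more than $m$ rows.

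Each split reduces the number of rows to at most $\lceil2s/3\rceil\le4s/5$. For each $k\ge0$, the groups that arise with $m(5/4)^k<s\le m(5/4)^{k+1}$ therefore have disjoint row sets. There are at most $(p/m)(4/5)^k$ of them. The total energy lost is at most

$$\frac{pr}m\sum_{k\ge0}\Big(\frac45\Big)^k\Big(2+\log\frac mr+(k+1)\log\frac54\Big)=\frac{pr}{m}\Big(10+25\log\frac54+5\log\frac mr\Big),$$

and $25\log\frac54<6$. ∎

**Theorem 9.** *If $U\in\mathcal T_r$ has $p\ge r$ rows, then*

$$\big\||U|\big\|\le3\sqrt r\,\Big(1+\log\frac pr\Big).$$

*For an overlap matrix and any seminorm $\Phi$,*

$$\Big(\sum_j\Phi(b_j)^2\Big)^{1/2}\le\big\||U|\big\|\,\Big(\sum_i\Phi(a_i)^2\Big)^{1/2}. \tag{4}$$

*Proof.* Let $f(p)$ be the supremum of $\||U|\|$ over type-$r$ matrices with at most $p$ rows and distinct row nodes. The Frobenius norm gives $f(p)\le\sqrt p$.

In Lemma 7, let $U'$ be obtained from $U$ by setting the separated entries to zero. It is block diagonal after reordering, so $\||U'|\|\le f(\lceil2p/3\rceil)$. The entries of $|U|-\mathbb E|U'|$ lie between $0$ and $\frac2{\sqrt3}|U_{ij}|\,\delta_z(\lambda_i,\nu_j)$. By (2), this difference has Frobenius norm at most $2\sqrt{r/3}$. Hence

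$$f(p)\le f(\lceil2p/3\rceil)+2\sqrt{r/3},$$

an inequality that is trivial for $p\le2$. Since $\lceil2p/3\rceil-2\le\frac23(p-2)$, at most $r+2\le3r$ rows remain after $\lceil\log_{3/2}(p/r)\rceil$ steps. Therefore

$$f(p)\le\sqrt r\,\Big(\sqrt3+\frac2{\sqrt3}+\frac{2\log(p/r)}{\sqrt3\,\log(3/2)}\Big)\le3\sqrt r\,\Big(1+\log\frac pr\Big).$$

Inequality (4) follows from $\Phi(b_j)\le\sum_i|U_{ij}|\,\Phi(a_i)$. ∎

The two bases may be exchanged in (4). Natural choices of $\Phi$ are the $\ell_1$ norm of the loadings, their largest modulus, and their total variation.

### 3.3 Rank one: an exact constant and an entropy identity

We now take $r=1$, which covers both $(C,C_c)$ and $(K,K_c)$. By Section 2.3, it suffices to treat generic pairs. Exchanging $A$ and $B$ only transposes $U$, so we may assume $B=A-uu^\top$. The eigenvalues then interlace strictly,

$$\lambda_1>\nu_1>\lambda_2>\dots>\lambda_p>\nu_p,$$

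and (1) becomes

$$U_{ij}=\frac{(a_i^\top u)(b_j^\top u)}{\lambda_i-\nu_j}. \tag{5}$$

No factor in the numerator vanishes, since $U$ has no zero row or column.

**Theorem 10.** *If $\operatorname{rank}(A-B)\le1$, then*

$$\big\||U|\big\|\le\gamma_p:=\frac1p\sum_{k=1}^p\frac1{\sin\frac{(2k-1)\pi}{2p}}=\frac2\pi\log p+O(1).$$

*For every $p$, the best factor in (4) valid for all datasets and seminorms is $\gamma_p$, both for covariance and for Gram matrices.*

*Proof.* Orient the eigenvectors so that $a_i^\top u>0$ and $b_j^\top u>0$. By (5), the sign $S_{ij}$ of $U_{ij}$ is $+1$ for $i\le j$ and $-1$ for $i>j$. With $\phi_k=(2k-1)\pi/(2p)$, we have

$$S_{ij}=\frac1p\sum_{k=1}^p\frac{\sin\big((2j-2i+1)\phi_k\big)}{\sin\phi_k}.$$

Indeed, for $j\ge i$ the quotient equals $\sum_{|l|\le j-i}e^{2\mathrm il\phi_k}$, and the terms with $0<|l|<p$ average to zero over $k$. The case $j<i$ follows because the sine is odd. Let $D_k=\operatorname{diag}(e^{2\mathrm ij\phi_k})_{j\le p}$. Taking imaginary parts entrywise,

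$$|U|=\frac1p\sum_{k=1}^p\frac{\operatorname{Im}\big(e^{\mathrm i\phi_k}D_k^*UD_k\big)}{\sin\phi_k}.$$

Each numerator has norm at most $1$, which gives the bound. The asymptotic formula holds because $1/\sin t-1/t-1/(\pi-t)$ is bounded on $(0,\pi)$. Equality is attained in Section 5.2. ∎

Each column of $[U_{ij}^2]$ is a probability vector. The exponential of its entropy measures the effective number of old axes that make up $b_j$. Define the total entropy

$$H(U)=-\sum_{i,j}U_{ij}^2\log U_{ij}^2 .$$

For a general orthogonal matrix, it can be as large as $p\log p$.

**Theorem 11.** *If $\operatorname{rank}(A-B)\le1$, then $H(U)\le2(p-1)$. For a generic such pair, with $R(z)=(A-zI)^{-1}-(B-zI)^{-1}$,*

$$H(U)=\frac1{2\pi}\int_{\mathbb C}\Big(\|R(z)\|_F^2-|\operatorname{tr}R(z)|^2\Big)\,d^2z, \tag{6}$$

*where $d^2z$ is area measure.*

*Proof.* We first bound the integral. For nonreal $z$, let $v(z)=(A-zI)^{-1}u$. The matrix $R=-(A-zI)^{-1}uu^\top(B-zI)^{-1}$ equals its transpose, and its range is spanned by $v$. It is therefore a multiple of $vv^\top$, so

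$$\|R\|_F^2-|\operatorname{tr}R|^2=\|R\|_F^2\Big(1-\frac{|v^\top v|^2}{\|v\|^4}\Big)\ge0 . \tag{7}$$

Put $g_t(z)=1/(t-z)$. Then $a_i^\top Rb_j=U_{ij}(g_{\lambda_i}-g_{\nu_j})$, and (2) gives $\|R\|_F^2\le(\operatorname{Im}z)^{-2}$.

Give the index $i$ probability $|a_i^\top v|^2/\|v\|^2$. Under this law, $\xi_z(\lambda_i)=1+2\mathrm i(\operatorname{Im}z)\,g_{\lambda_i}$ has modulus $1$ and mean $v^\top v/\|v\|^2$. Also, $v$ is holomorphic with $a_i^\top v'=g_{\lambda_i}\,a_i^\top v$. Hence

$$\Delta\log\|v\|^2=4\,\frac{\|v'\|^2\|v\|^2-|v^*v'|^2}{\|v\|^4}=4\operatorname{Var}(g_{\lambda_i})=\frac{1}{(\operatorname{Im}z)^2}\Big(1-\frac{|v^\top v|^2}{\|v\|^4}\Big).$$

The integrand (7) is thus at most $\Delta\log\|v\|^2$.

The vector $V(z)=\det(A-zI)\,v(z)$ is a polynomial of degree $p-1$. It never vanishes, because the $\lambda_i$ are distinct and $a_i^\top u\ne0$. So $\log\|V\|^2$ is smooth on $\mathbb C$, and it has the same Laplacian as $\log\|v\|^2$ off the real axis. Its radial derivative on $|z|=T$ is $2(p-1)/T+O(T^{-2})$. By Green's formula, its Laplacian has integral $4\pi(p-1)$. The right side of (6) is therefore at most $2(p-1)$.

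It remains to prove (6). We have $\|R\|_F^2=\sum_{i,j}U_{ij}^2\,|g_{\lambda_i}-g_{\nu_j}|^2$. Expanding $\operatorname{tr}R=\sum_ig_{\lambda_i}-\sum_jg_{\nu_j}$ gives

$$|\operatorname{tr}R|^2=\sum_{i,j}|g_{\lambda_i}-g_{\nu_j}|^2-\sum_{i<k}|g_{\lambda_i}-g_{\lambda_k}|^2-\sum_{j<l}|g_{\nu_j}-g_{\nu_l}|^2 .$$

Let $\Omega_\epsilon$ be the plane with the discs of radius $\epsilon$ about the $2p$ nodes removed. For distinct nodes $s$ and $t$,

$$\frac1{2\pi}\int_{\Omega_\epsilon}|g_s-g_t|^2\,d^2z=\log\frac{(s-t)^2}{\epsilon^2}+o(1)\qquad(\epsilon\to0).$$

To see this, substitute $\zeta=(z-s)/(z-t)$, which turns the integrand into $|\zeta|^{-2}d^2\zeta$. On the circles about $s$ and $t$, the modulus $|\zeta|$ is $(1+o(1))\,\epsilon/|s-t|$ and $(1+o(1))\,|s-t|/\epsilon$, respectively. The other discs contribute $O(\epsilon^2)$.

In the integral of (7), the coefficient of $\log\epsilon^2$ is $-p+p^2-p(p-1)=0$. By monotone convergence, the right side of (6) equals

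$$\sum_{i,j}U_{ij}^2\log(\lambda_i-\nu_j)^2+\log\frac{\prod_{i<k}(\lambda_i-\lambda_k)^2\prod_{j<l}(\nu_j-\nu_l)^2}{\prod_{i,j}(\lambda_i-\nu_j)^2}.$$

By Cauchy's determinant formula, the last fraction is $\det[1/(\lambda_i-\nu_j)]^2$. By (5) and $(\det U)^2=1$, it equals $\prod_i(a_i^\top u)^{-2}\prod_j(b_j^\top u)^{-2}$. Since the rows and columns of $[U_{ij}^2]$ sum to $1$, the whole expression is

$$\sum_{i,j}U_{ij}^2\log\frac{(\lambda_i-\nu_j)^2}{(a_i^\top u)^2(b_j^\top u)^2}=H(U).\qquad∎$$

In geometric mean, the effective number of non-centered axes in a centered axis is thus less than $e^2\approx7.39$, for every dataset and every kernel.

### 3.4 Connections to the work of Honeine and of Cadima and Jolliffe

For covariance matrices, identity (5) is Lemma 11 of [3] and appears earlier in [2]. In [3] it is used to bound the single entry $U_{11}$. Our arguments combine this structure with the orthogonality of the whole matrix, and thereby control all the entries together.

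The pattern reported in the experiments of [3], where centered axis $j$ resembles non-centered axis $j+1$, is one instance of a sparse overlap matrix. That particular pattern depends on the data, whereas sparsity always holds.

## 4 Beyond conventional centering

### 4.1 Weighted means and class means

Move the origin to any point $o$, such as a weighted mean or a robust estimate of location. The second moment matrix becomes

$$C_c+(\mu-o)(\mu-o)^\top .$$

Its axes compare with the centered ones with $r=1$, and the axes for any two origins compare with $r=2$. The Gram matrix changes by $-\mathbf 1w^\top-w\mathbf 1^\top$, where $w=X^\top o-\frac12\|o\|^2\mathbf 1$, so $r=2$ applies there too.

Now suppose the data form $r$ classes, with sizes $n_k$ and means $\mu_k$. Centering each class separately subtracts $\sum_k\frac{n_k}n\mu_k\mu_k^\top$ from $C$. Sections 3.1 and 3.2 then apply with this $r$.

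### 4.2 Repeated rank-one updates

The covariance adaptation rule studied in [3] is

$$C_{t+1}=(1-\eta_t)\,C_t+\eta_t\,v_tv_t^\top,\qquad 0<\eta_t<1 .$$

After $r$ steps, $C_r$ differs from a positive multiple of $C_0$ by a matrix of rank at most $r$. The next theorem shows that the mean entropy grows at most logarithmically in the number of steps.

**Theorem 12.** *If $\operatorname{rank}(A-B)\le r$, then $H(U)/p\le\log(12r)+2$.*

*Proof.* Draw $(i,j)$ with probability $U_{ij}^2/p$. Let $Z$ be the position of $|U_{ij}|$ in a fixed decreasing ordering of column $j$, and let $Y=\lceil Z/(4r)\rceil$. Corollary 5 gives $\Pr(Y>k)\le1/k$.

The quantity $H(U)/p$ is the conditional entropy of $Z$ given $j$. It is at most the entropy of $Z$, and hence at most $\log(4r)$ plus the entropy of $Y$. Apply Gibbs' inequality with the probabilities $2/((k+1)(k+2))$, $k\ge1$. The entropy of $Y$ is then at most

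$$\log3+\sum_{k\ge1}\Pr(Y>k)\log\frac{k+3}{k+1}\le\log3+\sum_{k\ge1}\frac2{k(k+1)}=\log3+2 .\qquad∎$$

Reaching mean entropy $\log p-O(1)$ relative to the initial axes therefore takes a number of updates proportional to $p$, however the vectors $v_t$ and the rates $\eta_t$ are chosen.

### 4.3 Multidimensional scaling

Classical multidimensional scaling double-centers the matrix with entries $-\frac12d_{ij}^2$. Lemma 1 does not require positive semidefiniteness. All results of Section 3 other than Corollary 6 therefore hold for this pair with $r=1$, whether or not the symmetric dissimilarities $d_{ij}$ are Euclidean.

## 5 Extremal datasets

The overlap matrix of every generic pair $(A,B)$ with $B=A-uu^\top$ arises from centering. To see this, add a multiple of $I$ to both matrices so that the smallest eigenvalue of $B$ is $0$.

- *Covariance matrices.* The $2p$ samples $u\pm\sqrt{p\nu_j}\,b_j$ have $C_c=B$ and $C=A$.
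- *Gram matrices.* Rotate so that $B\mathbf e=0$. Then $A$ is positive definite and $uu^\top=A\mathbf e\mathbf e^\top A/(\mathbf e^\top A\mathbf e)$. Lemma 1 applies with $K=A^{-1}$ and $c=0$.

Individual exceptional axes cannot be excluded. Let $A=I+\epsilon\operatorname{diag}(1,\dots,p)$ and $u=\mathbf 1$. As $\epsilon\to0$, one new axis tends to $\mathbf 1/\sqrt p$, which is spread evenly over all the old axes.

### 5.1 Centering can reverse the order of the axes

Let $0<\epsilon<1$. For $k=0,\dots,p-1$, put $\lambda_k=(-\epsilon)^k$ and $\nu_k=-\lambda_k$; these lists are not sorted. Partial fractions give

$$F(z):=\prod_k\frac{z+\lambda_k}{z-\lambda_k}=1+\sum_k\frac{u_k^2}{z-\lambda_k},\qquad u_k^2=2\lambda_k\prod_{l\ne k}\frac{\lambda_k+\lambda_l}{\lambda_k-\lambda_l}.$$

Exactly $k$ factors in the last product are negative, so $u_k^2>0$. Let $A=\operatorname{diag}(\lambda_k)$ and $B=A-uu^\top$. The determinant lemma gives $F(z)=\det(zI-B)/\det(zI-A)$, so the eigenvalues of $B$ are the $\nu_k$. It also gives

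$$\frac1{F(z)}=1-\sum_k\frac{(b_k^\top u)^2}{z-\nu_k}.$$

Since $1/F(z)=F(-z)$, we obtain $(b_k^\top u)^2=u_k^2$. By (5),

$$|U_{kk}|=\prod_{l\ne k}\Big|\frac{\lambda_k+\lambda_l}{\lambda_k-\lambda_l}\Big|\longrightarrow1\qquad(\epsilon\to0).$$

In the limit, the axis with old eigenvalue $\lambda_k$ has new eigenvalue $-\lambda_k$. After sorting, centered axis $j$ tends to non-centered axis $p+1-j$, up to sign, for every $j$. The second band in Theorem 4 can thus be arbitrarily far from the first and carry almost all the energy.

### 5.2 Equally spaced angles

For $1\le i,j\le N$, define

$$\theta_i=\frac{\pi(i-3/4)}N,\qquad\psi_j=\frac{\pi(j-1/4)}N,\qquad W_{ij}=\frac1{N\sin(\psi_j-\theta_i)} .$$

Consider the vectors $N^{-1/2}\big(e^{\mathrm i(2k-N-1)t}\big)_{k\le N}$. They form one orthonormal basis for $t=\theta_1,\dots,\theta_N$ and another for $t=\psi_1,\dots,\psi_N$. The inner products between the two bases are $(-1)^{j-i}W_{ij}$, so $W$ is orthogonal. Moreover,

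$$(\cot\theta_i-\cot\psi_j)\,W_{ij}=\frac1{N\sin\theta_i\sin\psi_j}.$$

Let $A_0=\operatorname{diag}(\cot\theta_i)$ and $B_0=W\operatorname{diag}(\cot\psi_j)W^\top$. Their difference has rank one and positive trace, so it has the form $uu^\top$. This pair is generic, and its overlap matrix is $W$.

Let $r$ be a power of two, and let $O$ be an $r$-by-$r$ orthogonal matrix with entries $\pm r^{-1/2}$. Set $U=W\otimes O$ and $p=rN$. With $D=\operatorname{diag}(1,\dots,r)$, the matrices

$$A_0\otimes I+\epsilon\,uu^\top\otimes D,\qquad B_0\otimes I+\epsilon\,uu^\top\otimes ODO^\top$$

differ by rank at most $r$. Their eigenvalues split at first order in $\epsilon$, so they form a generic pair for small $\epsilon>0$. Their overlap matrix tends to $U$ as $\epsilon\to0$. The lower bounds below are therefore approached by pairs with simple spectra. For general $r$, use the largest power of two not exceeding $r$.

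**Seminorms.** Every row and column of $|U|$ sums to $\sqrt r\,\gamma_N$. For $\Phi(v)=\sum_i|a_i^\top v|$, we have $\Phi(a_i)=1$ and $\Phi(b_j)=\sqrt r\,\gamma_N$. Theorem 9 thus has the right order, and the case $r=1$ completes the proof of Theorem 10.

**Sparsity.** Let $m=kr$ and let $N\to\infty$. Since $\sum_{t\in\mathbb Z+1/2}(\pi t)^{-2}=1$, every column satisfies

$$\varepsilon_j(2m)\longrightarrow\frac2{\pi^2}\sum_{l\ge k}\frac1{(l+1/2)^2}\ \ge\ \frac{2r}{\pi^2(m+r/2)} .$$

For large $m/r$, Corollary 5 is thus optimal up to a factor that tends to $\pi^2$. The same follows for the constant in Theorem 4.

**Entropy.** We have $H(U)/p=\log r+H(W)/N$, so the term $\log r$ in Theorem 12 is necessary. By Fatou's lemma,

$$\liminf_{N\to\infty}\frac{H(W)}N\ge\sum_{t\in\mathbb Z+1/2}\frac{\log(\pi^2t^2)}{\pi^2t^2}=1.58\ldots$$

**Groups.** Let $m\ge r$ and $p>3m$. Number the rows and columns of $U$ consecutively modulo $p$. From $|\sin t|\le|t|$ we get

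$$U_{a,a+s}^2\ge\frac r{\pi^2(s+2r)^2}\qquad(0\le s<p). \tag{8}$$

Fix any grouping with at most $m$ rows per group. Let $\alpha(h)$ be the fraction of indices $a$ for which rows $a$ and $a+h$ are separated. Let $\beta(s)$ be the fraction for which row $a$ and column $a+s$ are separated. Then $\alpha$ is subadditive, and

$$\alpha(h)\le\beta(s)+\beta(s+h). \tag{9}$$

A row shares its group with fewer than $m$ of the next $2m$ rows. Hence $\alpha(h_0)\ge\frac12$ for some $1\le h_0\le2m$.

Let $T$ be an integer with $r\le T\le m$. Write $h_0$ as a sum of at most $3m/T$ integers in $[1,T]$. One of them, say $h$, has $\alpha(h)\ge T/(6m)$. Summing (9) over $T<s\le2T$ gives

$$\sum_{T<s\le3T}\beta(s)\ge\frac{T^2}{12m}.$$

By (8), the separated entries with $T<s\le3T$ have energy at least $pr/(300\pi^2m)$. These ranges are disjoint for $T=r,3r,9r,\dots$. Every grouping therefore loses energy at least

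$$\frac{pr}{300\pi^2m}\Big(1+\Big\lfloor\log_3\frac mr\Big\rfloor\Big),$$

which matches the order in Theorem 8.

This bound also applies when the groups of rows are bands of $m$ nodes and each column chooses any one band. The error per band then grows with $\log(m/r)$. No bound of the form $O(rq)$ can therefore hold with a single band in Theorem 4.

## 6 Final remarks

Interlacing says that a perturbation of rank $r$ moves each eigenvalue by at most $r$ places. We have shown that it mixes a typical eigenvector with only $O(r)$ others, at any fixed accuracy. For centering, this gives a relation between the full centered and non-centered eigenbases that holds for all data, although the order of the axes can change completely.

The orders of the bounds are optimal, and the constant in Theorem 10 is exact. We have not determined the best constant in Theorem 4 or in Theorem 11. For the latter, the supremum of the mean entropy lies between $1.58$ and $2$. We conjecture that the matrix $W$ of Section 5.2 maximizes the entropy in every dimension.
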